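# Invertibility and eigenvalue multiplicities of sparse random line graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the rank of the line graph of a supercritical Erdős–Rényi graph of constant mean degree. Although the adjacency matrix of the giant component has nullity proportional to its size, the nullity of its line graph converges to a Poisson law. This line graph is therefore invertible with a limiting probability strictly between 0 and 1. More generally, every real number $\theta$ has either linear or asymptotically Poisson multiplicity in its spectrum. The first case occurs exactly when $\theta=-2$ or $\theta+2$ is a totally positive algebraic unit. In the second case, the eigenspace is spanned by vectors carried by short cycles and the trees hanging from them.

## 1. Introduction

When the data in a network belong to its edges, the line graph makes them accessible to methods designed for vertices. Lubberts, Athreya, Park and Priebe [14] developed the spectral theory of random line graphs for this purpose, and they identify the high rank of these graphs as one of the main obstacles to inference.

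We ask how high that rank is. *Is the adjacency matrix of a random line graph invertible, and which of its eigenvalues can be repeated many times?* For dense graphs, invertibility follows from the concentration theorem of [14], since the eigenvalues other than $-2$ are of order $n$. For bounded mean degree, no gap separates the spectrum from zero. We show that the answer in this regime is governed by arithmetic. In the line graph of the giant component, $-1$ and $\sqrt3$ have multiplicity of order $n$, while the multiplicities of $0$, $1$ and $\sqrt2$ are bounded in probability.

The corresponding questions for the graph itself are well studied. Bordenave, Lelarge and Salez [4] found its rank up to $o(n)$. Glasgow, Kwan, Sah and Sawhney [9] found the exact rank for mean degree different from $e$, along with the singularity probability of the 2-core. Theirs is the closest earlier work, and special short cycles also supply the correction terms there. By a theorem of Salez [16], every totally real algebraic integer is an adjacency eigenvalue of linear multiplicity, even within the giant component (see [3]). These results do not apply to line graphs, whose spectra are governed by a matrix with the degrees on its diagonal.

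For deterministic line graphs, Gutman and Sciriha [11] showed that the line graph of a tree has nullity at most one. Grone, Merris and Sunder [10] had proved that integer Laplacian eigenvalues greater than one are simple in trees. Ghorbani [8] bounded the nullity of a general line graph using the power of 2 that divides the number of spanning trees of the original graph. Our congruences are of the same kind. We know of no earlier determination of the nullity of a sparse random line graph.

Several ideas in the proofs come from elsewhere. Upgrading an $o(n)$ bound from a local limit to an exact statement is the strategy of [7, 9], and treating nullity as a random walk goes back to [5]. Our walk resamples hanging trees, so it needs no Littlewood–Offord theory. Our recursion on the limiting tree is a form of the one in [17], which we combine with the two-copy method of [1]. The construction of trees with a prescribed eigenvalue follows the plan of [16], in which a monoid is shown to be a group and then a whole field.

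### 1.1. Structure and overview

Section 2 states the limit theorems. Section 3 reduces the problem to a matrix with random diagonal on the 2-core and describes its null vectors of small support. Section 4 excludes all other null vectors. Section 5 treats the eigenvalues of linear multiplicity. We finish with open questions, and the supplement contains the proofs.

### 1.2. Notation

The *line graph* $L(G)$ has the edges of $G$ as vertices, two being adjacent if they share an endpoint. Write $A(G)$ for the adjacency matrix, and $Q(G)=D+A(G)$, where $D$ is the diagonal matrix of degrees. If $B$ is the vertex-edge incidence matrix, then $A(L(G))=B^TB-2I$ and $Q(G)=BB^T$. Consequently, for $\lambda=\theta+2\ne0$,
$$B^T:\ker(Q(G)-\lambda I)\to\ker(A(L(G))-\theta I)\quad\text{is an isomorphism.}\tag{1}$$

Fix $c>1$. Let $\mu\in(0,1)$ solve $\mu e^{-\mu}=ce^{-c}$, and put $z=c-\mu$. Then $e^z=c/\mu$ and $z/(e^z-1)=\mu$.

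Let $G_n\sim G(n,c/n)$, and let $\Gamma_n$ be its largest component. The *core* of a graph is its maximal subgraph of minimum degree at least two. We write $m_n(\theta)$ for the multiplicity of $\theta$ as an eigenvalue of $A(L(\Gamma_n))$.

The Galton–Watson tree with Poisson$(a)$ offspring is denoted $\mathrm{PGW}(a)$, and "whp" means with probability tending to one. An algebraic integer is a *unit* if its reciprocal is an algebraic integer. It is *totally positive* if all its conjugates are real and positive.

## 2. Multiplicities in the spectrum of a random line graph

**Theorem 2.1.** *The nullity of $A(L(\Gamma_n))$ converges in distribution to a Poisson law with mean $\gamma(c)\in(0,\infty)$. In particular,*
$$\mathbb P[A(L(\Gamma_n))\text{ is invertible}]\to e^{-\gamma(c)}.$$
*The mean is given by the series (4) with $\theta=0$, and satisfies*
$$\sum_{m\ge1}\frac{(ce^{-c})^{2m}(c^{2m}-\mu^{2m})}{4m}\le\gamma(c)\le\sum_{m\ge2}\frac{(c\mu)^m-\mu^{2m}}{2m}.$$
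*Thus $\gamma(c)\sim c^4e^{-2c}/4$ as $c\to\infty$.*

This is one case of a dichotomy that covers every real number.

**Theorem 2.2.** *Let $\theta\in\mathbb R$.*

1. *If $\theta=-2$ or $\theta+2$ is a totally positive unit, there is $\kappa>0$ such that $m_n(\theta)\ge\kappa n$ whp.*
2. *Otherwise, $m_n(\theta)$ converges in distribution to a Poisson law with mean $\gamma(c,\theta)\in[0,\infty)$.*

Outside $\Gamma_n$, only $O_{\mathbb P}(1)$ vertices lie in components that are not trees [13], and each tree contributes at most one null vector [11]. Theorem 2.1 therefore gives the rank of the whole line graph.

**Corollary 1.** *If $\tau_n$ counts the tree components of $G_n$ with singular line graph, then*
$$\operatorname{rank}A(L(G_n))=|E(G_n)|-\tau_n-O_{\mathbb P}(1).$$

## 3. Eigenvectors of small support

In this section and the next, $\lambda=\theta+2$ is a nonzero real algebraic integer that is not a unit. Choose a prime ideal $\mathfrak p$ of $K=\mathbb Q(\lambda)$ containing $\lambda$. Let $p$ be the rational prime below it, and put
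$$\mathfrak m=\{y\in K:|y|_{\mathfrak p}<1\}.$$
For Theorem 2.1 we have $\lambda=p=2$, and $\mathfrak m$ consists of the fractions with even numerator and odd denominator.

### 3.1. Eliminating the hanging trees

For a finite rooted tree $T$ whose root has subtrees $T_1,\dots,T_k$, where $k\ge0$, define recursively
$$s(T)=\sum_{i=1}^k t(T_i),\qquad t(T)=\varphi(s(T)),\qquad \varphi(s)=\frac{s-\lambda}{1+s-\lambda}.\tag{2}$$
For a graph $H$ and a real function $V$ on its vertices, called the *potential*, put $M(H,V)=Q(H)+\operatorname{diag}(V)$.

**Lemma 3.1.** *The numbers in (2) are well defined and lie in $\mathfrak m$. Suppose $\Gamma$ is obtained from its core $H$ by identifying each vertex $v$ with the root of a finite tree $T_v$, and set $V_v=s(T_v)-\lambda$. Then restriction to $H$ is an isomorphism from $\ker(Q(\Gamma)-\lambda I)$ to $\ker M(H,V)$.*

Let $\nu$ be the law of $s(T)-\lambda$ when $T\sim\mathrm{PGW}(\mu)$. It has infinitely many atoms, because a star with $j$ leaves gives the value $j\lambda/(\lambda-1)-\lambda$.

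### 3.2. Singular cycles

Let $H$ be connected, of minimum degree at least two, and not a cycle. Its vertices of degree at least three are *branch vertices*. Every cycle of $H$ contains one.

**Definition 3.2.** Index a cycle of $H$ by $\mathbb Z_k$, and let $J$ be its set of branch vertices. The cycle is *singular* if there is a nonzero solution of
$$x_{j-1}+(2+V_j)x_j+x_{j+1}=0\quad(j\in\mathbb Z_k),\qquad x_j=0\quad(j\in J).\tag{3}$$

Extended by zero, such a solution lies in $\ker M(H,V)$. It is unique up to scale, since its value next to a branch vertex determines it.

Let $\pi_k(J)$ be the probability that (3) has a nonzero solution when the $V_j$ are independent with law $\nu$. Set
$$\gamma(c,\theta)=\sum_{k\ge3}\frac1{2k}\sum_{\emptyset\ne J\subseteq\mathbb Z_k}z^{|J|}\mu^{k-|J|}\pi_k(J).\tag{4}$$

**Theorem 3.3.** *Whp, $m_n(\theta)$ equals the number of singular cycles of length at most $\log n$ in the core of $\Gamma_n$. This number converges in distribution to a Poisson law with finite mean (4).*

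### 3.3. Admissible subgraphs

The supports of null vectors obey a congruence that does not involve the potential. A *link* of $H$ is a path, possibly closed, whose ends are branch vertices and whose interior vertices are not.

**Definition 3.4.** A connected subgraph $F\subseteq H$ of minimum degree at least two is *admissible* if $p$ divides the length of every link in $F$ whose ends have degree two in $F$.

For a vector $x$, let $F(x)$ be the subgraph formed by the edges that meet the support of $x$.

**Lemma 3.5.** *Suppose $V$ takes values in $\mathfrak m$ and $M(H,V)x=0$. Then each component of $F(x)$ is admissible, and the restriction of $x$ to it is again a null vector.*

Let $\mathcal T$ be the Galton–Watson tree in which the root has Poisson$(z)$ children conditioned to be at least two, and every other vertex has Poisson$(z)$ children conditioned to be at least one.

Consider connected graphs $H_n$ of minimum degree at least two, with between $\varepsilon n$ and $n$ vertices. Call the sequence *$\varepsilon$-tame* if:

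- **(T1)** $H_n$ converges locally to $\mathcal T$;
- **(T2)** any $v\le\varepsilon n$ vertices span at most $3v/2$ edges;
- **(T3)** every admissible subgraph with at most $\varepsilon n$ vertices is a cycle of length at most $\log n$, and there are at most $\log n$ such cycles.

**Proposition 1.** *There are $\varepsilon>0$ and isomorphism-closed classes $\mathcal H_n$ such that the core of $\Gamma_n$ lies in $\mathcal H_n$ whp, and every sequence $H_n\in\mathcal H_n$ is $\varepsilon$-tame. Moreover,*
$$\lim_{k\to\infty}\limsup_{n\to\infty}\mathbb P[\text{the core has an admissible cycle with length in }(k,\varepsilon n]]=0.\tag{5}$$

## 4. Excluding eigenvectors of large support

We first need a coarse bound, which uses no arithmetic.

**Proposition 2.** *Suppose $H_n$ has at most $n$ vertices and converges locally to $\mathcal T$. Let the $V_v$ be i.i.d., countably valued and not constant. Then $n^{-1}\dim\ker M(H_n,V)\to0$ in probability.*

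Changing a diagonal entry on the support of a null vector lowers the nullity, while at most one new value of any given entry can raise it. Resampling entries from a large set of values therefore drives the nullity down. We choose the initial law so that this process ends at the law $\nu$.

**Proposition 3.** *Let $H_n$ be $\varepsilon$-tame, and let the $V_v$ be independent with law $\nu$. Whp, the vectors of the singular cycles of length at most $\log n$ form a basis of $\ker M(H_n,V)$.*

## 5. Eigenvalues of linear multiplicity

For a finite tree $T$ with root $o$, let $Q^+(T)=Q(T)+e_oe_o^T$. This is the block of $Q$ indexed by $T$ when one edge joins $o$ to the rest of a graph. If two copies of $T$ are joined to the same vertex, any eigenvector $\psi$ of $Q^+(T)$ gives an eigenvector $(\psi,-\psi)$ of $Q$. The next result identifies the eigenvalues produced in this way.

**Proposition 4.** *A real number is an eigenvalue of some $Q^+(T)$ if and only if it is a totally positive unit.*

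## 6. Discussion

For each fixed $\theta\neq-2$, either hanging trees produce linearly many eigenvectors, or short cycles produce all of them. The second alternative depends on the geometry of the core through the inequality $c\mu<1$.

It can fail in a stochastic blockmodel. Take blocks of sizes $(1-\delta)n$ and $\delta n$, with edges only between blocks, each of probability $2/(\delta n)$. A vector supported on the degree-two vertices of the first block lies in $\ker(Q-2I)$ as soon as it satisfies $\delta n$ linear equations. There are about $2e^{-2}(1-\delta)n$ such vertices, and for small $\delta$ most lie in the giant component. Its line graph then has linear nullity.

It would be interesting to locate this transition among blockmodels. Our results also concern only fixed $\theta$, and we do not know whether the multiplicities in Theorem 2.2(2) are bounded in probability simultaneously over all such $\theta$.

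## Supplement: proofs

We use three known results.

**Result 1** (standard facts about $G_n$; see [12, 13, 15]).

(a) $G_n$ converges locally in probability to $\mathrm{PGW}(c)$. Whp, $\Gamma_n$ has $(z/c+o(1))n$ vertices, and its edges outnumber its vertices by $\Theta(n)$. Its core has $\Theta(n)$ vertices whp and converges locally in probability to $\mathcal T$.

(b) The numbers of cycles of fixed lengths $k$ converge to independent Poisson variables with means $c^k/(2k)$. Jointly with these numbers, their neighborhoods of fixed radius converge to cycles carrying independent $\mathrm{PGW}(c)$ trees.

(c) For small $\varepsilon>0$, $G_n$ satisfies (T2) whp.

(d) [2, Theorem 3.9] For every $\delta>0$ there is $\varepsilon>0$ such that, whp, deleting any $\varepsilon n$ or fewer vertices leaves a component with at least $(z/c-\delta)n$ vertices.

**Result 2** [6, Theorem 1]. There is a random multigraph $\widetilde\Gamma_n$, formed by sampling a core and then attaching independent $\mathrm{PGW}(\mu)$ trees to its vertices, with the following property. For any isomorphism-closed classes $\mathcal A_n$, if $\mathbb P[\widetilde\Gamma_n\in\mathcal A_n]\to0$, then $\mathbb P[\Gamma_n\in\mathcal A_n]\to0$.

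**Result 3** [3, Lemma 3.1 and Theorem 3.2]. Suppose finite graphs with real potentials converge locally to a random rooted graph with potential. Then the limiting operator $M=Q+\operatorname{diag}(V)$ is almost surely essentially self-adjoint on finitely supported functions. The empirical spectral distributions converge weakly to its expected spectral measure at the root.

We also need an elementary inequality. For $x>0$, let $\rho(x)\in(0,1]$ solve $\rho e^{-\rho}=xe^{-x}$. Thus $\rho(c)=\mu$, and $\rho(x)=x$ for $x\le1$. For $x>1$, the logarithmic mean $(x-\rho)/(\log x-\log\rho)$ equals 1. It exceeds the geometric mean, so $x\rho(x)<1$. Differentiation then gives
$$\frac{d}{dx}\bigl(\log x+\rho(x)\bigr)=\frac{1-x\rho}{x(1-\rho)}>0\qquad(x>1).$$
Hence
$$c\mu<1,\qquad\text{and}\qquad\log x+\rho(x)\text{ is strictly increasing on }(0,\infty).\tag{6}$$

### Proof of Lemma 3.1

If $s\in\mathfrak m$, then $|1+s-\lambda|_{\mathfrak p}=1$ and $\varphi(s)\in\mathfrak m$. The first claim follows by induction.

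For $u\notin H$, let $u'$ be its parent and $T_u$ the tree formed by $u$ and its descendants. We claim that the eigenvalue equations outside $H$ are equivalent to
$$x_u=-(1-t(T_u))\,x_{u'}\qquad(u\notin H).$$
Indeed, if this holds at the $k$ children of $u$, the equation at $u$ becomes
$$0=(k+1-\lambda)x_u-(k-s(T_u))x_u+x_{u'}=(1+s(T_u)-\lambda)x_u+x_{u'},$$
and $1/(1+s-\lambda)=1-\varphi(s)$. The same substitution turns the equation at $v\in H$ into $(M(H,V)x)_v=0$. ∎

### Proof of Lemma 3.5

A vertex of the support has all its edges in $F(x)$. Any other vertex of $F(x)$ has a neighbor in the support, and its equation forces a second one. So $F(x)$ has minimum degree at least two. The nonzero entries in any one equation all belong to a single component, which proves the claim about restrictions.

Consider a link of length $\ell$ in $F(x)$ whose ends have degree two in $F(x)$. The ends are branch vertices, so they lie outside the support. Hence $\ell\ge2$, and the interior values of $x$ form a nonzero null vector of a tridiagonal matrix of order $\ell-1$. This matrix has diagonal entries $2+V_j$ and off-diagonal entries 1. Modulo $\mathfrak m$, its determinant equals the determinant for $V=0$, which is $\ell$. Thus $p\mid\ell$. ∎

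### Proof of Proposition 1

By (6), we can choose $\delta>0$ so that $q=e^{-z+c\delta}$ satisfies
$$\beta:=c\sqrt q=(c\mu e^{c\delta})^{1/2}<1.$$
Take $\varepsilon$ small enough for Result 1(c,d). We count admissible subgraphs $F$ of the core $H$ on the event that both conclusions hold. Suppose $F$ has $v\le\varepsilon n$ vertices and $v+k$ edges, so that $0\le k\le v/2$. Constants $C$ below do not depend on $\varepsilon,v,k,n$.

**Counting shapes.** Let $k\ge1$. Then $F$ is a subdivision of a connected multigraph of minimum degree at least three, with $j\le2k$ vertices and $j+k\le3k$ edges. Call the subdivided edges *threads*.

The multigraph consists of a spanning tree, with at most $4^j$ possible shapes, and a multiset of $k+1$ further pairs. There are therefore at most $(Ck)^k$ such multigraphs. The thread lengths can be chosen in at most
$$\sum_{i\le3k}\binom{2v}{i}\le(Cv/k)^{3k}$$
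ways. So the complete graph contains at most $n^v(Cv^3/k^2)^k$ candidates for $F$.

**The cost of admissibility.** In the interior of each thread, the branch vertices of $H$ occupy positions in a single residue class modulo $p$. There are at most $p^{3k}$ choices of these classes. Fix one, and let $W$ be the set of interior vertices outside the chosen classes. A thread with $m$ interior vertices contributes at least $(m-1)/2$ to $W$, so $|W|\ge(v-5k)/2$. Every vertex of $W$ must have degree two in $H$.

At most one vertex of $W$ can have a neighbor in the largest component of $G_n-V(F)$. Otherwise a path outside $F$ would join two of them, and this path would lie in $H$.

Condition on $G_n-V(F)$, assuming its largest component has at least $(z/c-\delta)n$ vertices. Each vertex of $W$ has no neighbor there with probability at most $q$. These events are independent of each other and of the edges of $F$. The probability for this candidate and choice of classes is thus at most $(c/n)^{v+k}\,v\,q^{|W|-1}$.

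**Summation.** The expected count for given $v$ and $k\ge1$ is at most
$$Cv\beta^v\left(\frac{Cv^3}{k^2n}\right)^k.$$
Since $(y/k)^{2k}\le(2y)^{2k}/(2k)!$, the sum over $k\ge1$ is at most
$$Cv\beta^v\left(e^{2v\sqrt{Cv/n}}-1\right).$$
Reduce $\varepsilon$ so that $\beta e^{2\sqrt{C\varepsilon}}<1$. The sum over $v\le\varepsilon n$ then tends to zero by dominated convergence.

For $k=0$, $F$ is a cycle and $|W|\ge v/2$. The same argument bounds the expected count by $Cv\beta^v$. This is summable, which proves (5) and shows that (T3) holds whp.

Finally, Result 1(a) gives $\delta_n\to0$ such that, whp, the local distribution of $H$ is within $\delta_n$ of the law of $\mathcal T$, in a metric for local convergence. Define $\mathcal H_n$ by this condition and the remaining conditions for tameness, reducing $\varepsilon$ again if necessary. ∎

### Proof of Proposition 2

The marked graphs converge locally in probability to $\mathcal T$ with i.i.d. potentials. By Result 3 and the portmanteau theorem, it suffices to show that, almost surely, every $\ell^2$ null vector of $M=M(\mathcal T,V)$ vanishes at the root. Write $w_v=\deg(v)+V_v$.

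**Step 1: a recursion.** For a vertex $v$ other than the root, let $M_v$ be the block of $M$ indexed by $v$ and its descendants. It is essentially self-adjoint, being a direct summand of a bounded perturbation of $M$. Define
$$\Lambda_v=\{(\psi(v),b)\in\mathbb R^2:\ \psi\in\ell^2\text{ real},\ M_v\psi=-b\,e_v\}.$$
Such functions $\psi$ lie in the domain of the self-adjoint closure. Symmetry gives $b\psi'(v)=b'\psi(v)$ for any two of them, so $\dim\Lambda_v\le1$.

Put $X_v=*$ if $\Lambda_v=\{0\}$. Otherwise put $X_v=-\psi(v)/b\in\mathbb R\cup\{\infty\}$, using any nonzero element of $\Lambda_v$. This is measurable: if $\sigma$ is the spectral measure of $M_v$ at $v$, then $X_v=\infty$ when $\sigma(\{0\})>0$, and $X_v=\int t^{-1}d\sigma$ when $\int t^{-2}d\sigma<\infty$, and $X_v=*$ otherwise.

A solution at $v$ consists of solutions at its children $u$, each with parameter $\psi(v)$, together with the equation $b=-w_v\psi(v)-\sum_u\psi(u)$. There are three cases.

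- A child with value $\infty$ forces $\psi(v)=0$ and leaves $b$ free.
- If there is no such child, a child with value $*$ forces $\psi(v)$, all the $\psi(u)$, and $b$ to vanish.
- Otherwise $\psi(v)$ is free and $\psi(u)=-X_u\psi(v)$.

Therefore
$$X_v=\begin{cases}0&\text{if some }X_u=\infty,\\ *&\text{if no }X_u=\infty\text{ and some }X_u=*,\\ \bigl(w_v-\sum_uX_u\bigr)^{-1}&\text{otherwise,}\end{cases}\tag{7}$$
where $0^{-1}=\infty$.

Let $\mathbb K\subset\mathbb R$ be a countable field containing the values of $V$ and the real atoms of the law of $X_v$. Put $Y_v=X_v$ if $X_v\in\mathbb K\cup\{\infty\}$, and $Y_v=*$ otherwise.

Then $Y$ also satisfies (7) almost surely. The only case to check is that all the $X_u$ are real and one lies outside $\mathbb K$. That variable is independent of the others and has no atoms outside $\mathbb K$, so the sum almost surely lies outside $\mathbb K$.

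**Step 2: the law of $Y$.** For any set $E$ of values, the offspring distribution gives
$$z\,\mathbb P[Y_u\in E\text{ for all children }u]=\mu\bigl(e^{z\mathbb P[Y\in E]}-1\bigr).$$
Set
$$a=z\mathbb P[Y=\infty],\qquad f=z\mathbb P[Y\in\mathbb K],\qquad x=\mu e^{z-a}=ce^{-a},\qquad y=\mu e^f.$$
The second case of (7) has probability $(x-y)/z$. It also has probability $\mathbb P[Y=*]=(z-a-f)/z=\log(x/y)/z$. The third case has probability $(y-\mu)/z$ and contains the event $Y=\infty$. Hence
$$xe^{-x}=ye^{-y},\qquad a\le y-\mu.\tag{8}$$

**Step 3: $y\le1$.** Suppose first that $Y$ is almost surely constant. Every vertex has a child and $V$ is not constant, so (7) allows only the constant $*$. In that case $y=\mu<1$.

Otherwise, take two copies of the marked branch that share the offspring numbers and potentials in the first $h$ generations and are conditionally independent beyond them. Let $d_h$ be the probability that their values $Y,Y'$ differ. Then $d_0>0$. Since $Y$ is a countably valued measurable function of the branch, martingale convergence gives $d_h\to0$.

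If all children but one have fixed values in $\mathbb K$, then (7) is injective in the value of the remaining child. Let $r_h=\mathbb P[Y=Y'\in\mathbb K]\ge f/z-d_h$. Considering the event that exactly one child disagrees and all others agree in $\mathbb K$, we get
$$d_{h+1}\ge\sum_{k\ge1}\frac{z^k}{k!(e^z-1)}\,k\,d_h\,r_h^{k-1}=\mu d_he^{zr_h}\ge y\,d_he^{-zd_h}.$$
If $y>1$, then $d_h$ is positive and eventually increasing, which contradicts $d_h\to0$.

**Step 4: conclusion.** By (8) and Step 3, $y=\rho(x)$ and
$$\log c+\rho(c)\le\log x+\rho(x).$$
Since $x\le c$, (6) forces $x=c$ and $y=\mu$. Thus $a=f=0$, and the law of $X_v$ has no real atoms.

A null vector that is nonzero at the root $o$ would force all the $X_u$ at its children to be real, with sum $w_o$. By independence, this has probability zero. ∎

### Proof of Proposition 3

Call the cycles in (T3) *short*. They are pairwise disjoint for large $n$, since the union of two intersecting ones would be a small admissible subgraph that is not a cycle. By Lemma 3.5, they include every singular cycle of length at most $\log n$.

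For a potential with values in $\mathfrak m$, let $\xi$ be the nullity of $M(H_n,V)$ minus the number of short singular cycles. Disjointness gives $\xi\ge0$. We must show that $\xi=0$ whp.

**A large support.** Suppose $\xi>0$, and take a null vector $x$ outside the span of the short cycle vectors. By Lemma 3.5 and (T3), $F(x)$ has more than $\varepsilon n$ vertices.

The support of $x$ then has at least $\varepsilon n/5$ vertices. If not, enlarge it within $F(x)$ to a set of $\lfloor\varepsilon n\rfloor$ vertices. Each added vertex has two neighbors in the support, so the set spans at least $2(\lfloor\varepsilon n\rfloor-\varepsilon n/5)$ edges. This contradicts (T2).

**Changing one entry.** Let $M$ be symmetric, and put $M^{(s)}=M+se_ve_v^T$. Suppose $Mx=0$ and $x_v\ne0$. If $s\ne0$ and $M^{(s)}x'=0$, then pairing with $x$ gives $x'_v=0$. So
$$\ker M^{(s)}=\{x'\in\ker M:x'_v=0\},$$
and the nullity falls by exactly one.

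Now let $M$ be any symmetric matrix, and suppose $M^{(s)}$ has larger nullity. Then $M^{(s)}$ has a null vector that is nonzero at $v$. Applying the previous paragraph to $M^{(s)}$ shows that the increase is exactly one, and that no other value of $s$ gives an increase.

**Resampling.** Put $\eta=\varepsilon/12$, and fix an integer $R\ge4/\eta$. Let $\omega$ be the uniform law on $R$ atoms of $\nu$. For small enough $\alpha>0$,
$$\nu_0=e^\alpha\bigl(\nu-(1-e^{-\alpha})\omega\bigr)$$
is a probability measure on $\mathfrak m$ with infinitely many atoms.

Let $U$ be the set of vertices outside the short cycles. Start with independent potentials, of law $\nu_0$ on $U$ and of law $\nu$ elsewhere. The initial value $\xi_0$ is $o_{\mathbb P}(n)$ by Proposition 2, since at most $\log^2n$ entries lie outside $U$.

Perform an independent number $N\sim\mathrm{Poisson}(\alpha|U|)$ of steps. At each step, choose a uniform vertex of $U$ and replace its potential by a fresh sample from $\omega$. The numbers of visits to the vertices of $U$ are independent Poisson$(\alpha)$ variables. The final potentials are therefore independent with law $\nu$, as in the statement. The short singular cycles never change.

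At each step, $\xi$ rises by one with conditional probability at most $1/R$. If $\xi>0$, some null vector has at least $\varepsilon n/6$ nonzero entries in $U$. So $\xi$ falls by one with probability at least $(\varepsilon/6)(1-1/R)\ge\eta$.

For $Z_i=2^{\xi_i}-1$, these bounds give
$$\mathbb E[Z_{i+1}\mid\text{past}]\le(1-\eta/4)Z_i+1/R.$$
Iterating and applying Markov's inequality,
$$\mathbb P[\xi_N>0\mid\xi_0,N]\le2^{\xi_0}(1-\eta/4)^N+\frac4{\eta R}.$$
Whp $N\ge\alpha\varepsilon n/2$, so the first term tends to zero in probability. Under the law $\nu$, therefore,
$$\limsup_n\mathbb P[\xi>0]\le\frac4{\eta R}.$$
The left side does not depend on $R$, which can be arbitrarily large. ∎

### Proof of Theorem 3.3

Let $\mathcal A_n$ consist of the connected graphs whose core lies in $\mathcal H_n$ and for which the asserted equality fails. Proposition 3 holds along every sequence from $\mathcal H_n$, and hence uniformly over these classes. With (1) and Lemma 3.1, it gives $\mathbb P[\widetilde\Gamma_n\in\mathcal A_n]\to0$. Result 2 and Proposition 1 now prove the first assertion.

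For the limit law, fix $k_0$ and $h$, and explore to depth $h$ around each cycle $C$ of length at most $k_0$. Whp these neighborhoods contain no further cycle. Let $J$ be the set of vertices of $C$ whose trees reach depth $h$. Accept $C$ if $J\ne\emptyset$ and (3) has a nonzero solution, with the potentials outside $J$ computed from the fully explored trees. By Result 1(b), the number of accepted cycles is asymptotically Poisson.

A $\mathrm{PGW}(c)$ tree is infinite with probability $z/c$, and conditionally on being finite it is $\mathrm{PGW}(\mu)$. As $h\to\infty$, the Poisson mean therefore tends to the part of (4) with $k\le k_0$.

Acceptance agrees with being a singular cycle of the core provided that every vertex of $J$ has a neighbor in the giant component of $G_n-V(C)$, which whp contains a cycle. By Result 1(a), this proviso fails at a given vertex with limiting probability
$$\mathbb P[h\le\operatorname{height}(\mathrm{PGW}(c))<\infty].$$
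So the expected number of misclassified cycles vanishes as $n\to\infty$ and then $h\to\infty$. By (5), we may then let $k_0\to\infty$.

It remains to check that (4) converges. The determinant argument of Lemma 3.5 shows that $\pi_k(J)=0$ unless $k=pm$ and $J$ lies in one residue class modulo $p$. Summing over these sets gives
$$\gamma(c,\theta)\le\sum_{m:\,pm\ge3}\frac{\mu^{(p-1)m}(c^m-\mu^m)}{2m},\tag{9}$$
which is finite by (6). ∎

### Proof of Theorem 2.1

Apply Theorem 3.3 with $\lambda=p=2$. The upper bound is (9).

For the lower bound, take $k=4m$. Suppose one of the two parity classes consists of vertices that are not branch vertices and carry trivial trees. Each such vertex has $V_j=-2$ and contributes weight $\mu e^{-\mu}=ce^{-c}$. The vector $1,0,-1,0,\dots$ supported on this class solves (3). Summing over nonempty subsets $J$ of the other class gives the factor $c^{2m}-\mu^{2m}$, and the two choices of class give the coefficient $1/(4m)$.

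Since $\mu\sim ce^{-c}$ as $c\to\infty$, both bounds are asymptotic to $c^4e^{-2c}/4$. ∎

### Proof of Proposition 4

We have $Q^+(T)=B_+B_+^T$, where $B_+$ is the incidence matrix with the extra column $e_o$. In a suitable order, $B_+$ is triangular with ones on the diagonal. So $Q^+(T)$ is a positive definite integer matrix of determinant 1, and its eigenvalues are totally positive units.

Conversely, suppose a totally positive unit $\lambda$ is an eigenvalue of no $Q^+(T)$. The one-vertex tree shows that $\lambda\ne1$, so $\lambda$ is irrational. Elimination from the leaves, as in Lemma 3.1, shows that no denominator in (2) vanishes, since a first vanishing one would give an eigenvector.

Let $S\subseteq K=\mathbb Q(\lambda)$ be the set of all values $s(T)$. It contains 0, is closed under addition and under $\varphi$, and omits $\lambda-1$. We reach a contradiction by proving that $S=K$.

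**Step 1: $S$ is a group of full rank.** Embed $K$ in $\mathbb R^d$ using the conjugates $\lambda_1,\dots,\lambda_d$ of $\lambda$. The closure $\bar S$ is stable under addition, and under $\varphi$ wherever this is finite.

The vector $\tau=\varphi(0)=\lambda/(\lambda-1)$ has distinct nonzero coordinates. Thus $\varphi(k\tau)\to\mathbf 1$, and $\mathbf 1\in\bar S$.

Fix $j$. Since $\lambda_j>0$, the vector $r=\varphi(\lfloor\lambda_j\rfloor\mathbf 1)$ lies in $\bar S$, and $r_j<0$. The $j$th coordinates of $\bar S$ form an additive monoid that contains both signs and accumulates at 1. They are therefore dense in $\mathbb R$.

For all but finitely many small $\delta>0$, the vector
$$w=(1+\delta\tau_j)\,r-r_j(\mathbf 1+\delta\tau)$$
has $w_j=0$ and $w_i\ne0$ for $i\ne j$. Indeed, $w_i=(r_i-r_j)+\delta(\tau_jr_i-r_j\tau_i)$, and the two coefficients cannot both vanish.

As $w$ is a positive combination of $r,\mathbf 1,\tau$, Dirichlet's approximation theorem gives integers $k\to\infty$ with $\operatorname{dist}(kw,\bar S)\to0$. For $s\in\bar S$ with $s_j\ne\lambda_j-1$, apply $\varphi$ to the elements $s+kw+o(1)$ of $\bar S$. The limit has $j$th coordinate $(s_j-\lambda_j)/(1+s_j-\lambda_j)$, and all its other coordinates equal 1. Hence $\bar S\supseteq\mathbf 1+\mathbb Re_j$. Summing over $j$ gives $\bar S=\mathbb R^d$.

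Let $0\ne s\in S$. By density, $-s$ is a positive combination of some $\mathbb Q$-basis of $K$ contained in $S$, and the coefficients are necessarily rational. So $-ks\in S$ for some $k\ge1$, and $-s=(k-1)s-ks\in S$. Thus $S$ is a group containing $N\mathcal O$ for some $N\ge1$, where $\mathcal O$ is the ring of integers of $K$.

**Step 2: $\lambda\in S$.** For any rational prime $p$, let $S_p$ be the closure of $S$ in $\prod_{\mathfrak p\mid p}K_{\mathfrak p}$. This is an open subgroup.

If $y\in K\cap S_p$, then $(y-s)/N$ is integral above $p$ for some $s\in S$. So the order of $y$ in $K/S$ is prime to $p$. Consequently, an element of $K$ lying in every $S_p$ lies in $S$.

The map $\varphi$ is given by the matrix $\left(\begin{smallmatrix}1&-\lambda\\1&1-\lambda\end{smallmatrix}\right)\in SL_2(\mathcal O)$, which has finite order modulo every power of $p$. Since $\varphi(\lambda)=0$, the iterates $\varphi^{k!-1}(0)=\varphi^{k!}(\lambda)$ converge $p$-adically to $\lambda$. This holds for every $p$, so $\lambda\in S$.

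It follows that $g(s)=\varphi(s+\lambda)=s/(1+s)$ maps $S$ into $S$. So does its inverse $s\mapsto-g(-s)$.

**Step 3: for every prime ideal $\mathfrak p$, some $s\in S$ has $|s|_{\mathfrak p}>1$.** Otherwise $S$ reduces to an additive subgroup $\Sigma$ of the residue field, whose characteristic we call $p$. This subgroup is nontrivial because $\lambda$ is a unit, so $p$ divides $|\Sigma|$.

Also $-1\notin\Sigma$, since $g(s)$ is integral for all $s\in S$. The identity $1/g(s)=1/s+1$ shows that the reciprocals of the nonzero elements of $\Sigma$ are stable under adding 1. So $p$ also divides $|\Sigma|-1$, a contradiction.

**Step 4: $S=K$.** Fix $\mathfrak p$, and take $s$ from Step 3. The Möbius map $\chi(y)=s+g(y)$ permutes $S$. Its matrix has determinant 1 and trace $2+s$, so its eigenvalues lie in $K_{\mathfrak p}$ and have different absolute values. Its fixed points are the roots of $y^2-sy-s$, which are finite and nonzero. Every orbit other than that of the repelling fixed point converges to the attracting one.

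Let $y$ have all coordinates zero except the one at $\mathfrak p$, which may be anything but the repelling point. Then $\chi^k(y)-\chi^k(0)\to0$. Since $\chi^k(0)\in S$ and $S_p$ is an open subgroup, $\chi^k(y)\in S_p$ for large $k$. The map $\chi^{-k}$ preserves $S$ and is continuous at this point, so $y\in S_p$.

Being closed, $S_p$ contains the whole factor $K_{\mathfrak p}$. It therefore contains every factor above $p$. This holds for every $p$, and the criterion of Step 2 gives $S=K$. ∎

### Proof of Theorem 2.2

The multiplicity of $-2$ is at least $|E(\Gamma_n)|-|V(\Gamma_n)|$, which is of order $n$ by Result 1(a).

If $\lambda=\theta+2$ is a totally positive unit, take $T$ from Proposition 4. When $\mathrm{PGW}(\mu)$ trees are attached to a core of linear size, whp a positive fraction of its vertices receive two copies of $T$. The resulting eigenvectors have disjoint supports. Results 1(a) and 2, together with (1), give $m_n(\theta)\ge\kappa n$ whp.

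If $\lambda$ is a nonzero algebraic integer that is not a unit, Theorem 3.3 applies.

In the remaining cases, $\lambda$ is either not an algebraic integer or a unit that is not totally positive. It cannot then be an eigenvalue of the positive semidefinite integer matrix $B^TB$. So $m_n(\theta)=0$, and we take $\gamma(c,\theta)=0$. ∎
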